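# Sharp exponents for backstepping synergistic hybrid feedbacks with a vanishing gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly the synergy gap of a synergistic Lyapunov function and feedback (SLFF) pair may vanish if the control is to pass through an integrator. The plant is a $C^\infty$ affine system on $\mathbb R^n$ that does not depend on the logic variable. The target is the origin, the feedbacks are $C^\infty$ and vanish there, and the Lyapunov function is $C^1$. Let $\Delta$ be the largest difference between the feedbacks of two modes. If, near the origin, the gap dominates a multiple of $\Delta^7$ (one input) or $\Delta^5$ (several inputs), then a dynamic hybrid feedback globally asymptotically stabilizes the extended system. The known "ready-made" conditions call for $\Delta^2$ or $\Delta$. The exponents 7 and 5 are optimal in this class. For every larger exponent, we construct a polynomial plant on $\mathbb R^3$ that has such a pair, yet no Lipschitz input steers it to the origin from any point outside a plane.

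## I. Introduction

A hybrid feedback typically commands a control signal with jumps, while many actuators can only change their output at a bounded rate. It is therefore important to know when hybrid stabilizability survives the insertion of an integrator between the controller and the plant.

For synergistic feedbacks, this question is treated by Mayhew, Sanfelice, and Teel in [1], [2]. A synergistic controller changes mode in order to lower a Lyapunov function, and the decrease on offer where a change is needed is the *synergy gap*. A gap bounded away from zero permits both smoothing and backstepping [1, §§VI–VII], and the later extension [3] also assumes such a bound. The framework of [1], however, allows the gap to vanish at the target. Its Theorems 3 and 4 then rely on a *ready-made* property: the gap must dominate the square of the jump in the feedback for pure pairs, and the jump itself for other pairs. We ask how far these exponents can be raised when any hybrid controller may be used for the extended system.

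Integrator extensions of continuous feedbacks are studied in [4], [5]. Our counterexamples adapt a mechanism from small-time controllability: a bound on derivatives of the input can make a quadratic drift dominant through an interpolation inequality [6], [7]. The two-input example also contains the area term of Brockett's integrator [8]. Our positive result uses the weighted Chen–Fliess expansion, as in [9], and the idea of replacing an input by one with the same low-order integrals, which is familiar from discretization [10]. A different regularization of fast switching, which penalizes total variation, appears in [11]. These works do not relate bounds on the input rate to a synergy gap.

We consider $C^\infty$ plants on $\mathbb R^n$ that are independent of the logic variable, $C^\infty$ feedbacks vanishing at the origin, and $C^1$ Lyapunov functions. For $m$ inputs, set
$$p_1:=7,\qquad p_m:=5\quad(m\ge2).$$
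Our results are as follows.

- The jumps of an input of size $B$ can be removed over a time of order $B$, at a bounded rate, while moving the final state by only $O(B^{p_m})$. See Section III-A.
- If the gap of a weak SLFF pair dominates the $p_m$-th power of the jump in the feedback, then the extended system has a dynamic hybrid stabilizer. The pair need not be pure. See Section III-B.
- No exponent larger than $p_m$ suffices, even for polynomial plants and feedbacks on $\mathbb R^3$. Additional modes and controller states do not help. See Section IV.

*Notation and terminology:* The Euclidean norm is $|\cdot|$. For $x,v\in\mathbb R^2$, we write $x^\perp=(-x_2,x_1)$ and $x\wedge v=x^\perp\cdot v$. Gradients $\nabla$ and Jacobians $\mathcal D$ are taken with the logic variable fixed. Hybrid systems and their solutions are as in [13]. The *basic conditions* require closed flow and jump sets and outer semicontinuous, locally bounded flow and jump maps. These maps must have nonempty values on the respective sets, convex in the case of the flow map.

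## II. SLFF pairs and their order

### A. Weak and non-weak SLFF pairs

Consider the plant
$$\dot z=\phi(z)+\psi(z)\omega,\qquad z\in\mathbb R^n,\ \omega\in\mathbb R^m,\tag{1}$$
and its extension, with state $\zeta=(z,\omega)$,
$$\dot z=\phi(z)+\psi(z)\omega,\qquad\dot\omega=u.\tag{2}$$
Let $Q$ be finite, $\mathbb X:=Q\times\mathbb R^n$, and $\mathcal A:=Q\times\{0\}$. *Throughout, $\phi$, $\psi$, and $\kappa:\mathbb X\to\mathbb R^m$ are $C^\infty$, $\phi(0)=0$, and $\kappa$ vanishes on $\mathcal A$.*

We recall the definitions of [1] in this setting. Let $\mathcal Y$ be closed, with $\mathcal A\subset\mathcal Y\subset\mathbb X$. Let $V:\mathbb X\to\mathbb R_{\ge0}$ be $C^1$, have compact sublevel sets, vanish exactly on $\mathcal A$, and satisfy
$$\dot V(q,z):=\langle\nabla V(q,z),\phi(z)+\psi(z)\kappa(q,z)\rangle\le0\qquad\forall(q,z)\in\mathcal Y.$$
Let $\Psi$ be the largest weakly invariant subset of $\{(q,z)\in\mathcal Y:\dot V(q,z)=0\}$ for $\dot q=0$, $\dot z=\phi+\psi\kappa$. Let $\Omega$ be the largest such subset on which also $\psi^\top\nabla V=0$. Both sets are closed. Define
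$$\mu_V(q,z):=V(q,z)-\min_{q'\in Q}V(q',z),\qquad\mathcal Z:=\Omega\cup\overline{\mathbb X\setminus\mathcal Y}.$$

Then $(V,\kappa)$ is a *weak SLFF pair* if the gap $\mu_V$ is positive on $\mathcal Z\setminus\mathcal A$. It is an *SLFF pair* if this remains true with $\Psi$ in place of $\Omega$. It is *pure* if $\mathcal Y=\mathbb X$.

### B. Ready-made pairs of order $p$

Define
$$\Delta(z):=\max_{q,q'\in Q}|\kappa(q,z)-\kappa(q',z)|.$$
We call a weak SLFF pair *ready-made of order $p$* if there exists $c>0$ such that
$$\mu_V(q,z)\ge c\,\Delta(z)^p\tag{3}$$
for all $(q,z)\in\mathcal Z\setminus\mathcal A$ with $z$ near the origin. Since $\Delta(0)=0$, the condition weakens as $p$ grows.

The hypotheses of Theorems 3 and 4 of [1] imply (3) with $p=2$ and $p=1$, respectively. They also force $\overline{\mathbb X\setminus\mathcal Y}\cap\mathcal A=\emptyset$, which we do not require.

### C. Hybrid stabilizers

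A *hybrid stabilizer* for (2) is a closed-loop hybrid system on $\mathbb R^{n+m}\times\mathcal H$, where $\mathcal H$ is a nonempty closed set of controller states in a Euclidean space, such that:

- the basic conditions hold, flows obey (2) for some $u$, and jumps do not change $\zeta$;
- every state belongs to the flow set or the jump set, and all maximal solutions are complete;
- some compact subset of $\{z=0\}$ is globally asymptotically stable.

As in [1], jumps may accumulate at the attractor. By Proposition 1 and Theorem 2 of [1], any SLFF pair for (2) on $Q'\times\mathbb R^{n+m}$, with $Q'$ finite and with target in $\{z=0\}$, yields a hybrid stabilizer.

## III. Backstepping with a vanishing gap

### A. Removing jumps from an input

Fix a $C^\infty$ function $\chi:[-10,10]\to[0,1]$ that equals one on $[-6,6]$ and zero outside $[-7,7]$. For a compact interval $I$, let $\chi_I$ be its affine rescaling to $I$. The *core* of $I$ is its closed middle three fifths, where $\chi_I=1$.

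**Lemma 1.** *Let $S\subset\mathbb R^n$ be compact and let $B_0>0$. There exist $c_0$, depending only on $m$, and $c_1$, depending only on $S$, $B_0$, and the plant, with the following property. Suppose that $I$ has length $\tau$, that $\omega:I\to\mathbb R^m$ is measurable with $|\omega|\le B$, and that $0<\tau\le B\le B_0$. Then there is an input*
$$\tilde\omega=(1-\chi_I)\omega+\eta,\tag{4}$$
*where $\eta$ vanishes at both ends of $I$ and has Lipschitz constant $c_0B/\tau$, for which the following holds. If the solutions of (1) under $\omega$ and $\tilde\omega$ start at the same point and remain in $S$, then their final states differ by at most $c_1\tau B^{p_m-1}$.*

We call (4) a *repair* on $I$. It removes all discontinuities in the core, creates none, and gives $|\tilde\omega|\le(1+c_0)B$.

### B. From a weak pair of order $p_m$

For $B$ of order $\Delta$ and $\tau$ of order $\theta\Delta$, a repair uses a rate of order $1/\theta$ and causes an error of order $\theta\Delta^{p_m}$. Under (3) with $p=p_m$, and for small $\theta$, the decrease of $V$ at one switch pays for one repair. This is the idea behind the next result.

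**Proposition 1.** *Suppose (1) has a weak SLFF pair that is ready-made of order $p_m$. For each $R>0$ there exists $M_R$ such that every initial state of (2) with $|\zeta(0)|\le R$ can be steered asymptotically to zero with $|u|\le M_R$. For fixed $R$, these trajectories satisfy $\sup_t|\zeta(t)|\to0$ as $\zeta(0)\to0$.*

A repair begins before the switch that it removes, so these inputs are planned in open loop. A converse Lyapunov theorem turns them into a feedback.

**Theorem 1.** *Under the standing assumptions of Section II, suppose (1) has a weak SLFF pair that is ready-made of order 7 if $m=1$, or of order 5 if $m\ge2$. Then (2) has a hybrid stabilizer, with $m+1$ controller states, whose attractor lies in $\{\zeta=0\}$.*

The controller is of sample-and-hold type. Unlike Theorems 3 and 4 of [1], Theorem 1 does not provide a closed-form feedback or an SLFF pair on the original set of modes.

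## IV. Limits of backstepping

### A. Two families of polynomial plants

Let $z=(x,y)\in\mathbb R^2\times\mathbb R$. Given integers $a\ge2$ and $b\ge1$ and a constant $K>0$, put
$$s:=y^2,\qquad r:=s^a,\qquad w:=s^b.$$
For $m=1$, let $h:=rw^2$ and consider
$$\begin{gathered}\dot x_1=x_2,\qquad\dot x_2=\omega,\qquad\dot y=\tfrac12yg,\\ g:=s(1-Ks)(x_1^2+h^2)-w^2x_2^2.\end{gathered}\tag{5}$$
For $m=2$, let $h:=rw$ and consider
$$\begin{gathered}\dot x=\omega,\qquad\dot y=\tfrac12yg,\\ g:=s(1-Ks)(|x|^2+h^2)-w\,x\wedge\omega.\end{gathered}\tag{6}$$
In both cases $\dot s=sg$. The feedbacks are
$$\kappa(0,z):=\kappa_0(x),\qquad\kappa(q,z):=\kappa_0(x)+re_q\quad(q\ne0).\tag{7}$$
For (5), $Q=\{0,1,2\}$, $\kappa_0(x)=-x_1-x_2$, and $e_q=(-1)^q$. For (6), $Q=\{0,\dots,5\}$, $\kappa_0(x)=-x$, and $e_1,\dots,e_5$ are equally spaced unit vectors.

**Proposition 2.** *For all sufficiently large $K$, there is a $C^1$ function $V$ such that $(V,\kappa)$ is a (non-weak) SLFF pair for (5), respectively (6), that is ready-made of order*
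$$\frac{2a+1+(p_m-2)b}{a}.\tag{8}$$

Mode 0 brings $x$ close to zero. The other modes then decrease $s$ by means of an input that oscillates with amplitude of order $r$ and period of order $w$.

**Example 1.** Let $b\le a-1$. Then (8) is less than $p_m$, so Theorem 1 gives a hybrid stabilizer for the extension. The backstepping results of [1] do not apply to these pairs, because $\overline{\mathbb X\setminus\mathcal Y}$ meets $\mathcal A$. $\square$

### B. Optimality of the exponents

When $b>a$, the rate $r/w$ of the oscillation is unbounded near the origin. For $b\ge a+3$, no slower input can take its place.

**Proposition 3.** *Let $b\ge a+3$ and $K>0$. If $\omega:[0,\infty)\to\mathbb R^m$ is globally Lipschitz, then no solution of (5), respectively (6), with $y(0)\ne0$ converges to the origin.*

**Theorem 2.** *For every $m\ge1$ and every $p>p_m$, there is a polynomial plant (1) on $\mathbb R^3$ with $m$ inputs such that:*

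1. *it has a (non-weak) SLFF pair, with polynomial $\kappa$ and $C^1$ function $V$, that is ready-made of order $p$;*
2. *no globally Lipschitz input steers a state with $z_3\ne0$ asymptotically to the origin;*
3. *its extension (2) has no hybrid stabilizer.*

Item 2 also rules out smoothing in the manner of [1, §VI], since that construction produces Lipschitz control signals. Moreover, Theorems 2 and 1 of [1], applied in that order, give the same feedback $\kappa$ a smooth Lyapunov function $\tilde V$ whose gap exceeds a positive multiple of $\tilde V$. Thus the gap that the converse theorem of [1] guarantees in general is not enough for backstepping.

The pairs in Proposition 2 are not pure, and we only assert that $V$ is $C^1$. We leave open whether purity or additional smoothness of $V$ permits larger exponents.

## V. Appendices

### A. Proof of Lemma 1

Rescale $I$ to $[-10,10]$ and divide $\omega$ by $B$. This gives an input $v$ with $|v|\le1$. Let $x(t):=\int_{-10}^tv$. We construct $\tilde v=(1-\chi)v+\eta$, with $\eta(\pm10)=0$ and a Lipschitz constant for $\eta$ depending only on $m$, that preserves the integrals
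$$\int t^jv\,dt\quad(0\le j\le4),\qquad\int x_iv_l\,dt\quad(1\le i,l\le m).\tag{9}$$
When $m=1$, it will also preserve
$$\int x^2\,dt,\qquad\int tx^2\,dt.\tag{10}$$
Since $\int(x_iv_l+x_lv_i)=x_i(10)x_l(10)$, only the pairs $i<l$ need attention in (9).

*Several inputs.* Add to $(1-\chi)v$ a combination of five fixed smooth functions, supported in $(-6,-5)$ and dual to $1,t,\dots,t^4$, so as to restore the first group of integrals in (9). The result vanishes on $[-5,5]$, so its primitive is constant there.

Assign disjoint subintervals of $(-5,5)$ to the pairs $i<l$, and fix a nonzero smooth function $f$ compactly supported in each. Add $\alpha f^{(6)}$ to component $i$ and $f^{(5)}$ to component $l$. This changes $\int x_iv_l$ by $\alpha\int(f^{(5)})^2$. It changes neither the first group in (9) nor the integral of any other pair. A bounded choice of $\alpha$ for each pair therefore restores (9).

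*One input.* For $\gamma\in[-1,1]$, let $a_\gamma(t):=8+\gamma t$, which is at least one on $[-7,7]$. Let $P_\gamma$ be the orthogonal projection of $x$ onto
$$\operatorname{span}\{t^j/a_\gamma:0\le j\le3\}$$
in $L^2(a_\gamma\chi\,dt)$. The Gram matrix is invertible and continuous in $\gamma$. Hence $P_\gamma$ depends continuously on $\gamma$, and its $C^2$ norm on $[-7,7]$ is bounded by an absolute constant.

Put $x_\gamma:=x-\chi(x-P_\gamma)$. Orthogonality gives $\int t^j(x-x_\gamma)=0$ for $j\le3$, and
$$\int a_\gamma(x^2-x_\gamma^2)=\int a_\gamma(2\chi-\chi^2)(x-P_\gamma)^2\ge0.$$
With $D_\pm(\gamma):=\int(8\pm t)(x^2-x_\gamma^2)$, this reads
$$(1+\gamma)D_+(\gamma)+(1-\gamma)D_-(\gamma)\ge0.$$
The closed sets $\{D_+\ge0\}$ and $\{D_-\ge0\}$ thus cover $[-1,1]$ and contain $1$ and $-1$, respectively. By connectedness they have a common point $\gamma$. For this $\gamma$, the deficits $d_j:=\int t^j(x^2-x_\gamma^2)$ satisfy $|d_1|\le8d_0$.

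Fix seven-dimensional spaces of smooth functions compactly supported in $(8,10)$ and in $(-10,-8)$. Choose from them $f_+$ and $f_-$, of unit $L^2$ norm and orthogonal to $1,t,t^2,t^3,x,tx$. Since $\pm\int tf_\pm^2>8$, there are $\alpha_\pm\ge0$ with
$$\alpha_++\alpha_-=d_0,\qquad\alpha_+\int tf_+^2+\alpha_-\int tf_-^2=d_1.$$
Define $\tilde x:=x_\gamma+\sqrt{\alpha_+}f_++\sqrt{\alpha_-}f_-$. It agrees with $x$ at $\pm10$. Because $x_\gamma=x$ on the supports of $f_\pm$, it preserves (10), as well as $\int t^jx$ for $j\le3$. Integration by parts shows that $\tilde v:=\tilde x'$ preserves (9). Finally,
$$\eta=-\chi'x+(\chi P_\gamma)'+\sqrt{\alpha_+}f_+'+\sqrt{\alpha_-}f_-'$$
has a uniformly bounded Lipschitz constant, since $x$ is 1-Lipschitz and $|x|\le20$.

*The final state.* Undo the scaling, and write $p=p_m$ and $I=[0,\tau]$. Let $X_0=\phi$ and $\omega_0=1$, and let $X_1,\dots,X_m$ be the columns of $\psi$. Repeated use of the fundamental theorem of calculus gives
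$$z(\tau)=z(0)+\sum_{\ell=1}^{p-1}\sum_{i_1,\dots,i_\ell}(X_{i_1}\cdots X_{i_\ell}\mathrm{id})(z(0))\int_{0<t_1<\dots<t_\ell<\tau}\prod_{k=1}^\ell\omega_{i_k}(t_k)\,dt+O(\tau^p),$$
uniformly for solutions in $S$. The same holds for $\tilde\omega$.

An integral with $j$ nonzero indices is $O(B^j\tau^\ell)=O(\tau B^{j+\ell-1})$. The remainder and all terms with $j+\ell\ge p$ are thus $O(\tau B^{p-1})$. It remains to see that the other terms coincide for the two inputs.

For $j=0$ this is clear. For $j=1$, the integral is a polynomial moment of degree $\ell-1\le4$, which (9) preserves. If $p=5$, the only other case is $j=\ell=2$, also covered by (9).

If $p=7$, then $m=1$ and two cases remain. For $j=\ell=3$, the rescaled integral is $x(10)^3/6$. For $j=2$ and $\ell\le4$, it has the form $\iint_{t<t'}P(t,t')v(t)v(t')$, with $P$ a polynomial of degree at most two. The symmetric part of $P$ contributes half of an integral over the square, which (9) determines. The antisymmetric part is a combination of $t'-t$ and $t'^2-t^2$. For $i=1,2$,
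$$\iint_{t<t'}(t'^i-t^i)v(t)v(t')=\int it^{i-1}x(t)\big(x(10)-x(t)\big)\,dt,$$
which (9) and (10) determine. $\blacksquare$

### B. Proof of Proposition 1

Write $p=p_m$ and fix $q_0\in Q$. Replace $\omega$ by $\omega-\kappa(q_0,z)$, and change $\phi$, $\kappa$, and $u$ accordingly. We may then assume that $\kappa(q_0,\cdot)=0$, so that $|\kappa(q,z)|\le\Delta(z)$. The trajectories below are uniformly bounded for each $R$, so undoing this change only alters $M_R$.

*A local scale.* Adapting a formula from the proof of [1, Proposition 1], let
$$\varepsilon(z):=\min_{(q,z')\in\mathcal Z\cup\mathcal A}\Big(|z-z'|+\tfrac12\mu_V(q,z')^{1/p}\Big).$$
This function is 1-Lipschitz, satisfies $0<\varepsilon(z)\le|z|$ for $z\ne0$, and obeys
$$\varepsilon(z)^p<\mu_V(q,z)\qquad\forall(q,z)\in\mathcal Z\setminus\mathcal A.\tag{11}$$
By compactness, (3) holds on every bounded part of $\mathcal Z\cup\mathcal A$, with a smaller constant. Apply it at a minimizer $(q,z')$, for which $|z'|\le2|z|$. Since $\Delta$ is locally Lipschitz, we obtain $\Delta\le c\,\varepsilon$ on each bounded set, for some $c$.

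*A reference system.* Put $e:=\omega-\kappa(q,z)$ and $W:=V(q,z)+|e|^2/2$. Consider an auxiliary hybrid system in which $\omega$ may jump. When $\mu_V+|e|^2/2\le\varepsilon(z)^p$, it flows according to (2) with the classical backstepping law
$$u=\mathcal D\kappa\,(\phi+\psi\omega)-\psi^\top\nabla V-e.$$
When $\mu_V+|e|^2/2\ge\varepsilon(z)^p$, it jumps according to
$$z^+=z,\qquad q^+\in\arg\min V(\cdot,z),\qquad\omega^+=\kappa(q^+,z).$$
It has three properties.

(a) By (11), $(q,z)\in\mathcal Y$ on the flow set, so $\dot W=\dot V(q,z)-|e|^2\le0$ there. A jump lowers $W$ by at least $\varepsilon(z)^p$, to the value $\min_qV(q,z)$.

(b) On bounded parts of the flow set, $|\omega|\le\Delta+\sqrt2\,\varepsilon^{p/2}\le c\,\varepsilon(z)$, and hence $|\dot z|\le c|z|$. A maximal solution starting with $z\ne0$ therefore stays away from $z=0$ on bounded time intervals. By (a), it has finitely many jumps on each such interval and exists for all $t\ge0$.

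(c) A solution that flows forever converges to $\zeta=0$. Indeed, its limit set is weakly invariant and $\dot W=0$ on it. There $e=0$ and $\dot V=0$, and so $0=\dot e=-\psi^\top\nabla V$. Thus $(q,z)\in\Omega$, and (11) forces $z=0$.

*Construction of the input.* Fix $R$. First apply $u=-M\omega/|\omega|$ until $\omega=0$, with $M=M(R)$ so large that $z$ moves by at most $|\omega(0)|$. This leads to a state $(z_0,0)$ with $|z_0|\le2|\zeta(0)|$. If $z_0=0$, we are done. Otherwise, restart time at $t_0=0$.

Let $\bar W:=\max_{|z|\le4R}V(q_0,z)$, and let $S$ be a closed ball containing the unit neighborhood of $\{z:\min_qV(q,z)\le\bar W\}$. Below, $\theta\in(0,1)$ is a small constant depending on $R$. The letter $c$ denotes constants that may depend on $R$, but not on $\theta$, $z_0$, or the step $k$.

We define states $(q_k,z_k,\omega_k)$, with values $W_k$ of $W$, and put
$$\varepsilon_k:=\varepsilon(z_k),\qquad t_{k+1}:=t_k+\theta\varepsilon_k,\qquad I_k:=[t_k,t_{k+1}].$$
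Let $J_k$ be the interval between the midpoints of $I_{k-1}$ and $I_k$. On $I_0$ use $\omega=0$, and set $(q_1,z_1,\omega_1):=(q_0,z(t_1),0)$. For small $\theta$ we have $|z_1-z_0|\le\varepsilon_0/10$, so $|z_1|\le2|z_0|$ and $W_1\le\bar W$.

Step $k\ge1$ has three parts.

1. Run the reference system from $(q_k,z_k,\omega_k)$ over $I_k$, leaving any jump at time $t_{k+1}$ to the next step. Append its component $\omega$ to the input.
2. If the input has a discontinuity in the core of $I_k$, repair it on $I_k$.
3. If the input has a discontinuity in the core of $J_k$, repair it on $J_k$.

Let $q_{k+1}$ and $\omega_{k+1}$ be the final values from part 1. Let $z_{k+1}$ be the state of (1) at $t_{k+1}$ under the repaired input. The repairs do not change the final value $\omega_{k+1}$ of the input.

*Estimates.* We show by induction that
$$W_k\le W_1,\qquad|\varepsilon_k-\varepsilon_{k-1}|\le\varepsilon_{k-1}/10.\tag{12}$$
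Suppose this holds up to $k$. In particular, $z_k\ne0$. In part 1 the reference solution stays in $\{W\le\bar W\}$. It thus stays within $c\theta\varepsilon_k$ of $z_k$, its input satisfies $|\omega|\le c\varepsilon_k$ by (b), and $|\dot\omega|\le c$ between jumps.

A repair on $I_k$ acts on an unrepaired input. A repair on $J_k$ acts on an input that has been modified at most once at each time. Hence the bound $|\omega|\le c\varepsilon_k$ holds on $I_{k-1}\cup I_k$ throughout the step, with no growth of $c$ in $k$.

The versions of the plant trajectory that arise in step $k$ all agree at $t_{k-1}$, and the first passes through $z_k$. Their speed in $S$ is at most $c$. For small $\theta$ they therefore remain in $S$, and within $c\theta\varepsilon_k\le\varepsilon_k/10$ of $z_k$, on $I_{k-1}\cup I_k$. This proves the second part of (12) for $k+1$. It also shows that the jumps of step $k$ occur at points where $\varepsilon\ge0.9\,\varepsilon_k$.

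By Lemma 1 and Gronwall's inequality, each repair in step $k$ moves the state at $t_{k+1}$ by at most $c\theta\varepsilon_k^p$. As $W$ is locally Lipschitz, for small $\theta$ the repair changes $W_{k+1}$ by at most $\frac12(\varepsilon_k/2)^p$.

Each repair removes a discontinuity. This discontinuity was caused by a jump in step $k-1$ or $k$, at a point where $\varepsilon\ge\varepsilon_k/2$. Charge the repair to that jump. No jump is charged twice, because repairs create no discontinuities. If $d_j$ denotes the sum of $\varepsilon(z)^p$ over the jumps of step $j$, then (a) gives
$$W_{k+1}\le W_1-\tfrac12\sum_{j=1}^kd_j.\tag{13}$$
This completes the induction.

*The limiting input.* By (12), the core of $J_k$ contains $[t_k-|I_{k-1}|/5,\ t_k+|I_k|/5]$, which fills the space between the cores of $I_{k-1}$ and $I_k$. Every discontinuity is therefore removed. The input on $I_k$ is final after step $k+1$. Each of the at most two repairs at a given time adds at most $c/\theta$ to the bound on $|\dot\omega|$. The final input thus starts at zero and has Lipschitz constant $c/\theta$.

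On $I_k$ the final trajectory satisfies
$$|z-z_k|\le\varepsilon_k/2,\qquad|\omega|\le c\varepsilon_k.\tag{14}$$
Since $\varepsilon_k\le|z_k|$, it follows that $|\dot z|\le c|z|$. If the times $t_k$ were bounded, then $\varepsilon_k\to0$ and $z$ would reach zero in finite time, which is impossible. So $t_k\to\infty$.

If there are finitely many jumps, there are finitely many repairs. The trajectory is then eventually a flow of the reference system, and it converges to zero by (c).

If there are infinitely many jumps, (13) shows that the points at which they occur tend to $z=0$. By (a), the values of $W$ just after these jumps tend to zero. Only repairs can increase $W$, and their costs are summable by (13). Hence $W_k\to0$, and $\zeta\to0$ by (14).

Finally, (14) and the bounds $W_k\le V(q_0,z_1)$ and $|z_1|\le2|z_0|$ show that the whole trajectory is small when the initial state is small. $\blacksquare$

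### C. Proof of Theorem 1

Choose a smooth positive function $\gamma$ such that, for each integer $j\ge1$, $\gamma(\zeta)\ge M_j$ whenever $|\zeta|\ge j-1$. Choose a smooth $\lambda\ge1$ such that
$$F(\zeta,v):=\lambda(\zeta)^{-1}\big(\phi(z)+\psi(z)\omega,\ \gamma(\zeta)v\big)$$
satisfies $|F|\le1$ for $|v|\le1$.

From $|\zeta|\le j$, with $j\ge2$, use Proposition 1 with $R=j$ until $|\zeta|\le j-1$. Repeat this, and finish with $R=1$. The resulting input obeys $|u|\le\gamma(\zeta)$. After a change of time, the system $\zeta'=F(\zeta,v)$, $|v|\le1$, is thus globally asymptotically controllable: every state can be steered asymptotically to zero, with an excursion that tends to zero with the initial state.

We use Rifford's theorem [12] in its Dini form. A globally asymptotically controllable, locally Lipschitz system with a compact control set has a locally Lipschitz, positive definite, proper function $L$ with the following property. At each nonzero state, the lower Dini derivative of $L$ is negative in some direction from the convex hull of the available velocities. Here the set of velocities is already convex.

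Let $\varphi(\tau,\zeta,v)$ be the flow of $F(\cdot,v)$ for constant $v$. Let $G(\zeta)$ be the set of pairs $(v,\tau)$ that minimize $L(\varphi(\tau,\zeta,v))$ subject to $|v|\le1$ and $0\le\tau\le|\zeta|/2$. Let $d(\zeta)$ be $L(\zeta)$ minus this minimum. By the maximum theorem, $G$ is outer semicontinuous, locally bounded, and nonempty-valued, and $d$ is continuous. The Dini inequality and the Lipschitz property of $L$ give $d(\zeta)>0$ for $\zeta\ne0$.

On $\mathcal H:=\{(v,\tau):|v|\le1,\ \tau\ge0\}$, use the controller
$$\underbrace{u=\gamma(\zeta)v,\quad\dot v=0,\quad\dot\tau=-\lambda(\zeta)}_{\tau\ge0}\qquad\qquad\underbrace{(v,\tau)^+\in G(\zeta)}_{\tau=0}.$$
The closed loop satisfies the basic conditions. Before the first jump, $\zeta$ moves by at most the initial value of $\tau$. From a jump at $\zeta$ to the next jump, the state stays within $|\zeta|/2$ of $\zeta$, the timer is at most $|\zeta|/2$, and $L$ has a net decrease of $d(\zeta)$.

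Every maximal solution therefore has infinitely many jumps and is complete. The values of $L$ at the jumps do not increase, and they tend to zero because $d$ is continuous and positive definite. Hence $\{\zeta=0,\ |v|\le1,\ \tau=0\}$ is globally asymptotically stable. $\blacksquare$

### D. Proof of Proposition 2

For $y\ne0$ and $q\ne0$, define
$$\begin{aligned}&\xi:=\Big(\frac{x_1}h,\frac{x_2}{rw}\Big),&&F_q(\xi):=(\xi_2,e_q),&&\ell_q(\xi):=-\xi_2^2&&\text{for (5)},\\&\xi:=x/h,&&F_q(\xi):=e_q,&&\ell_q(\xi):=-\xi\wedge e_q&&\text{for (6)}.\end{aligned}$$

*The scaled problem.* We first find a positive definite quadratic form $\Lambda$, smooth functions $\Phi_q$ with $\Phi_q\le-1$ on $\{\Lambda\le4\}$, and $\delta_0\in(0,1)$ with the following property. If $\Lambda(\xi)\le3$ and $\Phi_q(\xi)\le\min_{q'\ne0}\Phi_{q'}(\xi)+\delta_0$, then
$$\ell_q+\nabla\Phi_q\cdot F_q\le-\delta_0,\qquad\text{and}\qquad\nabla\Lambda\cdot F_q\le-\delta_0\ \text{ if }\Lambda\ge2.\tag{15}$$
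By compactness, it suffices to show that the left-hand sides are negative when $q$ is an exact minimizer. Subtracting a common constant then arranges $\Phi_q\le-1$. Below, $\alpha>0$ is small.

For (5), let $\sigma:=\xi_1+2\xi_2$ and
$$\Lambda:=100(\xi_1^2+\xi_1\xi_2+\xi_2^2)=100(\sigma^2-3\sigma\xi_2+3\xi_2^2).$$
Take a smooth $\vartheta$ with $\vartheta(t)=t$ near zero, $|\vartheta(t)|\le|t|$, and $\vartheta(t)=0$ for $|t|\ge0.01$. Set $\Phi_q:=\alpha e_q(\sigma-3\vartheta(\xi_2))$.

On a fixed strip around $\xi_2=0$, we have $\nabla\Phi_q\cdot F_q=\alpha(e_q\xi_2-1)<0$. Off the strip, $\ell_q$ is bounded above by a negative constant, while $\nabla\Phi_q\cdot F_q=O(\alpha)$. This gives the first inequality.

If $2\le\Lambda\le3$, then $|\xi_2|\le1/5$, and either $|\xi_2|\ge0.01$ or $|\sigma|>0.03$. So $\sigma-3\vartheta(\xi_2)$ has the sign of $\sigma$, and a minimizer has $e_q\sigma=-|\sigma|$. Therefore
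$$\tfrac1{100}\nabla\Lambda\cdot F_q=2\sigma\xi_2-3\xi_2^2-|\sigma|<0.$$

For (6), let $\Lambda:=|\xi|^2$. Take a smooth $\vartheta:\mathbb R\to[-1,1]$ equal to $1$ near zero and to $-1$ on $[2,\infty)$. Set
$$\Phi_q:=-\alpha\,e_q\cdot N(\xi),\qquad N(\xi):=\xi^\perp+\vartheta(\Lambda)\xi.$$
For $\xi\ne0$, the angle from $\xi$ to $N(\xi)$ lies in $[45^\circ,135^\circ]$, and a minimizing $e_q$ is within $36^\circ$ of $N(\xi)$. Hence $\ell_q\le-|\xi|\sin9^\circ$. The term $\nabla\Phi_q\cdot F_q$ equals $-\alpha$ near zero and is $O(\alpha)$ elsewhere, which gives the first inequality. If $\Lambda\ge2$, the angle from $\xi$ to $e_q$ lies in $[99^\circ,171^\circ]$, which gives the second.

*The function $V$.* Let $P(x)$ be the positive definite quadratic form whose derivative under $\omega=\kappa_0(x)$ is $-|x|^2$. Let $\rho$ be smooth and nondecreasing, equal to zero on $(-\infty,2]$ and to one on $[3,\infty)$. Put
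$$\nu:=swh^2,\qquad\mathcal R_j:=\{z:y\ne0,\ \Lambda(\xi)\le j,\ Ks\le j\}.$$
Define $\beta:=(1-\rho(\Lambda(\xi)-1))(1-\rho(Ks-1))$ for $y\ne0$, and $\beta:=0$ for $y=0$. Then $\beta=1$ on $\mathcal R_3$ and $\beta=0$ off $\mathcal R_4$. Set $V(0,z):=s+P(x)$ and, for $q\ne0$,
$$\begin{aligned}U_q&:=s+\nu\Phi_q(\xi)+sh\big[\rho(\Lambda(\xi))+\rho(Ks)\big],\\V(q,z)&:=\beta U_q+(1-\beta)\big(V(0,z)+sh+|x|^2\big),\end{aligned}$$
where $\beta U_q:=0$ when $y=0$.

On $\mathcal R_4$ we have $s\le4/K$, which is small for large $K$. The constants in the $O(\cdot)$ terms below do not depend on $K$. On this set $|x|^2=O(r^2w^2)=O(s^2h)$ and $\nu=O(s^2h)$. So $U_q\ge s/2$ on $\mathcal R_4$, and $U_q\ge V(0,z)+sh/2$ on $\mathcal R_4\setminus\mathcal R_3$. Thus $V$ is proper and vanishes exactly on $\mathcal A$, and
$$\mu_V(q,z)\ge sh/2+(1-\beta)|x|^2\qquad(q\ne0,\ z\notin\mathcal R_3).\tag{16}$$

The closure of $\mathcal R_4$ meets $\{y=0\}$ only at the origin, so $V$ is smooth for $z\ne0$. Near the origin, $V(q,\cdot)$ differs from a polynomial by finitely many terms $s^jf(\xi)$, with $f$ smooth and compactly supported and $s^j\le sh$. Each term has $x$-gradient $O(s)$ and $y$-derivative $O(|y|h)$. Hence $V$ is $C^1$.

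*The set $\mathcal Y$.* The function
$$\delta(z):=\min\{\delta_0\nu,\ sh/4\}+(1-\beta)|x|^2/2$$
is continuous and positive definite. Let $\mathcal Y:=\{\mu_V\le\delta\}$. We claim that $\dot V<0$ on $\mathcal Y\setminus\mathcal A$.

Let $q=0$. Then $\dot V=-|x|^2+sg$, and the last term of $g$ is nonpositive in (5) and zero in (6). So $\dot V<0$ if $Ks>1$. If $Ks\le1$, then $\dot V\le-|x|^2/2+s^2h^2$, which is negative unless $|x|\le2sh$.

At a nonzero point with $Ks\le1$ and $|x|\le2sh$, we have $y\ne0$ and $|\xi|\le2s$. Every $q'\ne0$ then has $V(q',z)=s+\nu\Phi_{q'}\le s-\nu$. Thus $\mu_V(0,z)\ge\nu>\delta(z)$, and $(0,z)\notin\mathcal Y$.

Now let $q\ne0$ and $(q,z)\in\mathcal Y\setminus\mathcal A$. By (16), $z\in\mathcal R_3$. There $V(q,z)-V(q',z)=\nu(\Phi_q-\Phi_{q'})$ for $q'\ne0$, and $\delta\le\delta_0\nu$, so (15) applies. Substituting (7) in (5) or (6) gives
$$g=h^2\big(\ell_q+O(s)\big),\qquad w\dot\xi=F_q+O(s).$$
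Regard $U_q$ as a function of $(s,\xi)$. Since $Ks\le3$, we have $\partial_sU_q=1+O(h)$. Consequently,
$$\dot V=sh^2\big(\ell_q+\nabla\Phi_q\cdot F_q+O(s)\big)+\frac{sh}w\rho'(\Lambda)\big(\nabla\Lambda\cdot F_q+O(s)\big).$$
By (15), this is negative for large $K$, and the claim follows.

It follows that $\Psi\subset\mathcal A$. Also $\mu_V\ge\delta$ on $\overline{\mathbb X\setminus\mathcal Y}$, so $(V,\kappa)$ is an SLFF pair. Near the origin,
$$\delta\ge\delta_0\nu=\delta_0s^{2a+1+(p_m-2)b},\qquad\Delta\le2s^a,$$
which gives the order (8). $\blacksquare$

### E. Proof of Proposition 3

Suppose that $|\dot\omega|\le M$ almost everywhere, that $y(0)\ne0$, and that $z\to0$. Then $s>0$ at all times. Since $\omega$ is the derivative of a convergent function, Barbalat's lemma gives $\omega\to0$. For large $t$ we have $Ks\le1/2$ and $w\le rs^3$.

For (5), let $\gamma:=9w^4/s$ and
$$H:=\ln s+3w^2x_1x_2+\gamma x_2\omega.$$
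The coefficients $w^2$ and $\gamma$ are multiples of positive powers of $s$, and $\dot s=sg$. Therefore
$$\dot H=\lambda g+3w^2(x_2^2+x_1\omega)+\gamma(\omega^2+x_2\dot\omega),$$
where $\lambda(t)\to1$. Once $\lambda\in[1/2,2]$, we have
$$\lambda g\ge\tfrac s4(x_1^2+h^2)-2w^2x_2^2,\qquad3w^2|x_1\omega|\le\tfrac s4x_1^2+\gamma\omega^2.$$
Hence
$$\dot H\ge\frac{sh^2}4+w^2x_2^2-\gamma M|x_2|\ge\frac{sh^2}4-\frac{\gamma^2M^2}{4w^2}\ge\frac{sh^2}4\big(1-81M^2s^3\big).$$

For (6), let $\gamma:=8w^2/s$ and $H:=\ln s+\gamma\,x\cdot\omega$. In the same way, $\dot H=\lambda g+\gamma(|\omega|^2+x\cdot\dot\omega)$ with $\lambda(t)\to1$. For large $t$,
$$\lambda g\ge\tfrac s4(|x|^2+h^2)-2w|x||\omega|,\qquad2w|x||\omega|\le\tfrac s8|x|^2+\gamma|\omega|^2.$$
Hence
$$\dot H\ge\frac{sh^2}4+\frac s8|x|^2-\gamma M|x|\ge\frac{sh^2}4-\frac{2\gamma^2M^2}s\ge\frac{sh^2}4\big(1-512M^2s^2\big).$$

In both cases $H$ is eventually nondecreasing. But $(z,\omega)\to0$ implies $H\to-\infty$, a contradiction. $\blacksquare$

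### F. Proof of Theorem 2

Use (5) for $m=1$ and (6) for $m\ge2$. When $m>2$, append zero columns to $\psi$ and zero entries to $\kappa$. With $b=a+3$, the order (8) equals $p_m+(3p_m-5)/a$, which is at most $p$ for large $a$. Items 1 and 2 then follow from Propositions 2 and 3.

Suppose that a hybrid stabilizer exists, and take a maximal solution starting with $y\ne0$. It is complete and bounded, and $z\to0$ along it. The flow map is locally bounded and $\omega$ does not jump, so $\omega$ is a Lipschitz function of ordinary time.

If ordinary time is bounded along this solution, then $\dot s=sg$ and the boundedness of $g$ keep $s$ away from zero, contradicting $z\to0$. If ordinary time is unbounded, the solution contradicts item 2. This proves item 3. $\blacksquare$
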